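\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PLL}{\mathrm{PLL}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Soft Poly-Level Learning Requires Exponential Time Even When Every Level Is Well Conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poly-level learning (PLL) nests many optimization problems inside one another. It is usually softened by replacing each lower-level minimization with $Q$ gradient steps, and its cost is observed to multiply with every level. We prove that exponential growth is unavoidable. For every fixed $Q\ge1$, soft PLL is EXP-complete, and its deterministic time complexity with $n$ levels is $2^{\Theta(n)}$ up to a polynomial in the input length. The lower bound rests on no conjecture and no oracle model. It holds at constant accuracy, for explicit cubic losses with bounded coefficients, when every level minimizes a strongly convex function whose condition number is arbitrarily close to one. Under the same conditions, the exact problem is PSPACE-complete. Softening therefore makes PLL strictly harder, unless PSPACE $=$ EXP. Finally, when a smoothness constant for the lower-level responses is supplied, both problems are PSPACE-complete, even if that constant is absolute.
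\end{abstract}

\begin{IEEEkeywords}
Multi-level Optimization, Soft Constraint, Unrolled Differentiation, Computational Complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{ested} optimization describes learning systems in which one component is trained in anticipation of how others will respond. Architecture search \cite{darts} and meta-learning \cite{maml} have two levels, adversarially robust hyperparameter tuning has three \cite{sato}, and pipelines that combine such tasks have more \cite{betty}. Jiao, Yang, and Huang \cite{jiao} call problems with at least four levels poly-level learning (PLL), and study them in a federated setting. With $n$ levels, the problem is
\begin{equation}\label{eq:pll}
\begin{array}{l}
\min\; f_1(x_1,x_2,\dots,x_n)\\
\;\;{\rm s.t.}\; x_2=\arg\min_{x_2'} f_2(x_1,x_2',\dots,x_n)\\
\qquad\qquad\ddots\\
\qquad{\rm s.t.}\; x_n=\arg\min_{x_n'} f_n(x_1,x_2',\dots,x_n').
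\end{array}
\end{equation}

\noindent\textbf{The cost of depth.} Two reasons are given in \cite{jiao} for expecting depth to be expensive. Multi-level linear programs climb the polynomial hierarchy \cite{jeroslow,sugishita}, and the running time of nested solvers multiplies with each level. Neither reason settles the matter for the smooth problems to which gradient methods are applied. The first relies on active constraints, which make the problems faced by the upper levels non-convex. The second describes one family of algorithms. This leaves a basic question: \textit{If every level faces a smooth, well-conditioned, strongly convex problem, must the cost still grow exponentially with the depth?}

In practice, the constraints in Eq.~(\ref{eq:pll}) are treated as \textbf{soft}: each minimizer is replaced by the result of $Q$ gradient steps, through which the upper levels differentiate. Often $Q=1$ \cite{darts,maml}. Sato, Tanaka, and Takeda \cite{sato} formalized this substitution for any depth, and \cite{jiao} uses it to generate cuts. Its purpose is to save computation, which raises a second question: \textit{Is the soft problem easier than the exact one?}

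We answer the first question affirmatively. The answer to the second is that the soft problem is the harder of the two. Our contributions are as follows (see Table~\ref{tab:main}).

\begin{enumerate}
\item[\textbf{1)}] For every fixed $Q\ge1$, well-conditioned soft PLL is EXP-complete. Every deterministic algorithm needs time $2^{\Omega(n)}$, even though it can read the losses in full. We give a matching $2^{O(n)}$ algorithm.
\item[\textbf{2)}] Well-conditioned exact PLL is PSPACE-complete. Thus unrolling even one gradient step per level raises the complexity, unless PSPACE $=$ EXP.
\item[\textbf{3)}] We locate the source of this gap. Given a bound $L$ on the derivatives of the responses with respect to the upper-level variables, both problems are PSPACE-complete. They remain so when $L=O(1)$.
\end{enumerate}

All lower bounds hold for one worker, and hence for federated and multi-objective PLL.

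\begin{table}[t]
\caption{Complexity of multi-level problems. The last three rows concern cubic losses, unbounded depth, and constant accuracy.}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{l|c|l}
\toprule
Problem & Convex levels & Complexity\\
\hline
Linear, fixed $n$ \cite{jeroslow,sugishita} & & $\Sigma^{\rm P}_{n-1}$-complete\\
Polynomial, $n=2$ \cite{bolte} & & $\Sigma^{\rm P}_{2}$-hard\\
\hline
\textbf{Soft} & \checkmark & EXP-complete\\
\textbf{Exact} & \checkmark & PSPACE-complete\\
\textbf{Soft or exact, $L$-smooth} & \checkmark & PSPACE-complete\\
\bottomrule
\end{tabular}
\label{tab:main}
\end{table}

\section{Related Work}

\subsection{Complexity of Multi-level Optimization}
Linear programming with a fixed number $n$ of levels is $\Sigma_{n-1}^{\rm P}$-hard \cite{jeroslow} and belongs to that class \cite{sugishita}. Polynomial bilevel programming with a non-convex lower level is $\Sigma_2^{\rm P}$-hard \cite{bolte}. Many combinatorial multi-level problems are PSPACE-complete at unbounded depth \cite{grune}. In these results, the levels simulate quantifiers by making discrete choices. In our instances, each level has a unique minimizer, which gradient descent approaches at an arbitrarily fast linear rate.

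\subsection{Gradient Methods for Nested Problems}
The method of \cite{sato} computes the gradient of the soft problem, with a cost bound containing $n!$ and the product of the dimensions and step counts. Gu and Chen \cite{gu} study implicit differentiation with the lower-level solution supplied as input. Wang and Ma \cite{wang} analyze chains of implicitly defined maps at fixed depth. For dynamic games, Laine \emph{et al.} \cite{laine} observe that exact optimality conditions contain derivatives whose order grows with the horizon. Our PSPACE-hardness proof turns this observation into a reduction.

For a single level, finding a KKT point is complete for PPAD $\cap$ PLS \cite{fearnley}, and predicting long runs of online gradient descent is PSPACE-hard \cite{ogd}. We know of no earlier unconditional time lower bound for explicitly given, strongly convex multi-level problems.

\subsection{Computation with Polynomials}
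Several ideas used below are classical. Storing a tape in the digits of a real number goes back to \cite{moore,siegelmann}. Using one subformula twice, so that $n$ layers describe $2^n$ steps, is the device of \cite{stockmeyer,fischer}. Our polynomial step function is the Newton--Schulz iteration \cite{higham}. The PSPACE-hardness proof uses Shen's version \cite{shen} of Shamir's arithmetization \cite{shamir}, and the hardness of iterated derivatives was noted by Valiant \cite{valiant}. The new ingredients are well-conditioned levels that carry out self-composition and degree reduction.

\section{Computing with Soft Poly-Level Learning}

\noindent\textbf{Overview of the construction.} Sec.~\ref{sec:model} defines the problems. Sec.~\ref{sec:circuit} shows that levels can evaluate arithmetic circuits. Sec.~\ref{sec:double} contains the main idea: two additional soft levels compose the map computed by all lower levels with itself. Sec.~\ref{sec:instance} applies this repeatedly to one step of a Turing machine.

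\subsection{Exact and Soft Problems}\label{sec:model}

The variable $x_i$ ranges over $X_i=[-1,1]^{d_i}$. We call any product of these sets \emph{the box}, and put $d=\sum_i d_i$. The losses are polynomials of degree at most three with rational coefficients, listed monomial by monomial. The input length is $\ell\ge d$. Level $i$ is \emph{above} level $j$ if $i<j$.

Fix $Q\in\{1,2,\dots,\infty\}$. The map $Y_i$ completes a history $x_{\le i}=(x_1,\dots,x_i)$ with the responses of the lower levels. Starting from $Y_n(x)=x$, define
\begin{equation}
F_i=f_i\circ Y_i,\qquad Y_{i-1}(x_{<i})=Y_i\big(x_{<i},r_i(x_{<i})\big).
\end{equation}
In the \emph{exact} problem ($Q=\infty$), the response $r_i(x_{<i})$ minimizes $F_i(x_{<i},\cdot)$ over $X_i$. In the \emph{soft} problem ($Q<\infty$), following \cite{sato}, it is $x_i^Q$, where
\begin{equation}\label{eq:gd}
x_i^0=0,\qquad x_i^{q+1}=x_i^q-\nabla_{x_i}F_i(x_{<i},x_i^q).
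\end{equation}
Other step sizes correspond to rescaling the losses. In both problems, the leader seeks the minimizer $x_1^*$ of $F_1$. Throughout, $\delta\in(0,1/10]$ is an arbitrary fixed rational number.

\begin{definition}\label{def:cond}
\textbf{($\delta$-conditioned)} An instance is $\delta$-conditioned for $Q$ if, for every $i$ and every $x_{<i}$ in the box:
\begin{enumerate}
\item[(a)] all eigenvalues of $\nabla^2_{x_i}F_i(x_{<i},\cdot)$ lie in $[1-\delta,1+\delta]$ throughout $X_i$;
\item[(b)] $\nabla_{x_i}F_i(x_{<i},\cdot)$ vanishes at a point of $X_i$;
\item[(c)] if $Q<\infty$, the iterates in Eq.~(\ref{eq:gd}) stay in $X_i$.
\end{enumerate}
\end{definition}

The box thus never restrains a level. Exact responses are smooth by the implicit function theorem, and soft responses are polynomials. Each gradient step shrinks the distance to the minimizer by a factor $\delta$, so a soft response satisfies a constraint of the form used in \cite{jiao}, namely $\|x_i-\arg\min F_i\|^2\le d_i\delta^{2Q}$.

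\begin{definition}\label{def:smooth}
\textbf{($L$-smooth)} An instance is $L$-smooth, with $L\ge1$, if all first and second partial derivatives of all coordinates of all $Y_i$ are bounded by $L$ on the box.
\end{definition}

\begin{definition}
\textbf{(Decision Problems)} In $\PLL_Q$, the input is promised to be $\delta$-conditioned for $Q$, with the first coordinate of $x_1^*$ either at least $0.4$ or at most $0.1$. The task is to decide which. In $\PLL_Q^{\rm sm}$, the input also contains an integer $L$ in binary and is promised to be $L$-smooth.
\end{definition}

By (a) and (b), any $x_1\in X_1$ with $\|\nabla F_1(x_1)\|^2\le1/100$ is within $1/9$ of $x_1^*$. Finding such a point therefore solves the decision problem.

\subsection{Level-wise Evaluation of Circuits}\label{sec:circuit}

A \emph{circuit} has nodes of the form $yz$ or $\beta y+\beta'z$ with rational $|\beta|,|\beta'|\le2$. Here $y$ and $z$ are inputs, nodes of earlier layers, or the constant $1$. To \emph{insert} a circuit into a hierarchy, we add one level per layer, with the last layer on top. The loss of such a level is
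\begin{equation}\label{eq:gate}
\tfrac12\|x\|^2-\langle x,g\rangle,
\end{equation}
where $x$ holds the nodes of the layer and $g$ lists their formulas. The inputs are variables of levels above or below the circuit.

\begin{proposition}\label{prop:circuit}
Suppose that no loss below the circuit involves its variables. Evaluate the circuit with the lower inputs set to their responses, and suppose that all nodes lie in $[-1,1]$ for every history in the box. Then, for every $Q$, each inserted level satisfies (a)--(c) and responds with the values of its nodes, whatever the inserted levels above it have chosen.
\end{proposition}

\textit{Proof:} Proceed upwards from the first layer. Along the lower responses, $g$ depends neither on $x$ nor on the inserted variables above $x$. The Hessian is therefore the identity, and the minimizer and all iterates after $x^0$ equal $g$. \hfill$\blacksquare$

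Any fixed rational polynomial $p$ has a circuit of constant size whose nodes lie in $[-r,r]$ whenever the inputs lie in $[-1,1]$ and $|p|\le r$, where $r\in\{\frac12,1\}$. Indeed, one can compute $r$ times each monomial, accumulate $2^{-e}p$ for a large constant $e$, and double $e$ times.

\subsection{Doubling Levels}\label{sec:double}

Let $Q<\infty$, and suppose that the lower levels turn an input $s$ into an output $G(s)$. A soft level $w$ placed above them consults them at its initial point, to compute a gradient. They are consulted again at its final iterate, when they respond. We arrange that $s=a$ near the initial point, so that the first gradient step records $G(a)$ in $w$. Near the final iterate, $s$ is read from $w$, so the output is $G(\mu G(a))$ for a constant $\mu$. A cutoff removes $G$ from the loss of $w$ wherever $s$ varies. This keeps the level well conditioned however rapidly $G$ oscillates.

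To realize this with polynomials, let $k$ be a large integer and put
\begin{equation}
K=k\lceil\log_2(10Q)\rceil,\quad \zeta=2^{-2^K},\quad \Delta=2^{9K(5Q)^k}.
\end{equation}
Since $2^K\ge2^k(5Q)^k$, every constant $c$ satisfies
\begin{equation}\label{eq:negl}
\Delta^{ck}\zeta\to0\qquad(k\to\infty).
\end{equation}
A quantity is \emph{negligible} if its absolute value is at most $\Delta^c\zeta$ for a constant $c$ independent of $k$.

Let $N(t)=t(3-t^2)/2$, and let $N^{\circ j}$ be its $j$-fold iterate. Define the approximate step function
\begin{equation}
H(t)=\tfrac12\big(1+N^{\circ5K}(t/2)\big),\qquad |t|\le2.
\end{equation}
We use the constants
\begin{equation}
\begin{gathered}
\theta=\delta/2,\qquad\lambda=\theta/600,\qquad\kappa=16^{-30},\\
\mu=\tfrac12\theta^{Q-1}\lambda\kappa,\qquad c_q=\frac{1-\theta^q}{2(1-\theta)}\quad(q\le\infty).
\end{gathered}
\end{equation}
The cutoff and the switch are
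\begin{align}
\chi(w)&=-u^{32}H(2u),\qquad u=\tfrac12\big(\tfrac18-w\big),\\
S(w,a)&=a+H\big(w-\tfrac14\big)\big(\tfrac12(w-c_Q)-a\big).
\end{align}

\begin{proposition}\label{prop:double}
Let $k$ be large. Let $G$ be a polynomial of degree at most $D$, where $2^{9K}\le D\le\Delta$, with $|G|\le1$ on $[-1,1]$. For every $a\in[-1,1]$, the function
\begin{equation}\label{eq:Fw}
F(w)=\tfrac{1-\theta}{2}w^2-\tfrac12w-\lambda\chi(w)\,G\big(S(w,a)\big)
\end{equation}
satisfies (a)--(c). If $w^Q$ is its $Q^{\rm th}$ iterate, then $G^+(a)=G(S(w^Q,a))$ is a polynomial of degree at most $D^{5Q}$. On $[-1,1]$, we have $|G^+|\le1$, and $G^+(a)-G(\mu G(a))$ is negligible, uniformly in $G$ and $a$.
\end{proposition}

\textit{Proof:} See Appendix~\ref{app:prop}.

\subsection{The Hard Instance}\label{sec:instance}

\begin{proposition}\label{prop:machine}
Fix a language decidable in time $2^{O(m)}$. There is a constant $h>0$ with the following property. For every input of large length $m$, there are $k=\Theta(m)$, numbers $z_0,z_1,\ldots\in[0,\frac1{10}]$, and polynomials $G_0,W$ that map $[-1,1]$ into itself, such that:
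\begin{enumerate}
\item[(i)] $G_0(\mu z_t)-z_{t+1}$ is negligible for all $t$, and $\deg G_0\le2^{9K}$;
\item[(ii)] if $|z-z_{2^k}|\le h/10$, then $W(\mu z)\ge1-2\zeta$ when the input is in the language, and $W(\mu z)\le\zeta$ otherwise;
\item[(iii)] the rational number $z_0$, and circuits of depth $O(K)$ for $G_0$ and $W$ with nodes in $[-1,1]$, can be written down in time $\poly(m)$.
\end{enumerate}
\end{proposition}

\textit{Proof:} See Appendix~\ref{app:prop}.

From top to bottom, the levels of the hard instance are
\[
x_1,\; w_k,\,s_{k-1},\; w_{k-1},\,s_{k-2},\;\dots,\;w_1,\,s_0,\;\mathcal C,\;x_n .
\]
All are scalar except those of the inserted circuit $\mathcal C$. With $s_k$ denoting the constant $\mu z_0$, this circuit computes, for $j=1,\dots,k$,
\begin{equation}
\begin{gathered}
\chi_j=\chi(w_j),\quad S_j=S(w_j,s_j),\quad g=G_0(s_0),\\
o=W(\mu g),\quad \alpha=(c_\infty-x_n)/(c_\infty-c_Q).
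\end{gathered}
\end{equation}
The remaining losses, written in these circuit variables, are
\begin{equation}\label{eq:losses}
\begin{aligned}
x_1:&\quad \tfrac12x_1^2-\alpha\,o\,x_1,\\
w_j:&\quad \tfrac{1-\theta}2w_j^2-\tfrac12w_j-\lambda\,\alpha\,\chi_j\,g,\\
s_{j-1}:&\quad \tfrac12s_{j-1}^2-s_{j-1}S_j,\\
x_n:&\quad \tfrac{1-\theta}2x_n^2-\tfrac12x_n .
\end{aligned}
\end{equation}
The factor $\alpha$ equals $1$ in the soft problem and $0$ in the exact one. It plays no role in the hardness. It only makes it evident that the exact problem is also well conditioned.

\section{Theoretical Analyses}

\begin{theorem}\label{thm:lower}
\textbf{(Lower Bound for the Soft Problem)} For every finite $Q\ge1$, $\PLL_Q$ is EXP-hard. Moreover, there is $\gamma=\gamma(Q,\delta)>0$ such that no deterministic algorithm solves it in time $2^{\gamma n}\poly(\ell)$. Both statements hold for instances with $\ell=\poly(n)$ and coefficients in $[-2,2]$ that are $\delta$-conditioned for both $Q$ and $\infty$.
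\end{theorem}

\textit{Proof:} See Appendix~\ref{app:lower}.

\underline{\textit{Discussion.}} In the hard instances $F_1(x_1)=\frac12x_1^2-x_1^*x_1$. The bound therefore also applies to computing one hypergradient within error $0.1$. If $M$ workers hold identical losses, the Pareto stationarity measure of their objectives is $\|\nabla F_1\|^2$. Thus a deterministic federated method needs total computation $2^{\Omega(n)}$ to reach a $0.01$-Pareto stationary point of the soft problem, even with free communication. A randomized polynomial-time method would imply BPP $=$ EXP.

This is consistent with the $\mathcal O(1/\epsilon)$ rate of \cite[Theorem~1]{jiao}, which concerns a penalized relaxation whose cuts are eventually frozen. Theorem~\ref{thm:lower} shows that no relaxation built and solved in deterministic polynomial time, whatever cuts it uses, can always return an approximately stationary point of the soft problem itself.

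\begin{theorem}\label{thm:upper}
\textbf{(Upper Bound for the Soft Problem)} For every finite $Q$, the minimizer $x_1^*$ of a $\delta$-conditioned instance can be computed within error $2^{-b}$ in time $2^{O(n)}\poly(\ell,b)$. Hence $\PLL_Q$ is EXP-complete.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:exact}
\textbf{(The Exact Problem)} $\PLL_\infty$ is PSPACE-complete.
\end{theorem}

\textit{Proof:} See Appendices~\ref{app:hard} and~\ref{app:member}.

\underline{\textit{Discussion.}} An exact solution is a single point that satisfies $d$ polynomial equations of singly exponential degree. A soft solution depends on exponentially many intermediate iterates, each computed from earlier ones, and the degree can be doubly exponential. Unless PSPACE $=$ EXP, the soft problem has no polynomial-time reduction to the exact one.

\begin{theorem}\label{thm:smooth}
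\textbf{(Smooth Instances)} For every $Q\in\{1,2,\dots,\infty\}$, $\PLL_Q^{\rm sm}$ is PSPACE-complete. One reduction proves hardness for all $Q$ at once. In it, $L$ is an absolute constant, every variable is scalar, and every loss has at most three monomials, with coefficients in $[-2,2]$.
\end{theorem}

\textit{Proof:} See Appendices~\ref{app:hard} and~\ref{app:member}.

\underline{\textit{Discussion.}} Definition~\ref{def:cond} controls each level only in its own variable. By Theorem~\ref{thm:smooth}, the instances of Theorem~\ref{thm:lower} cannot all be $L$-smooth with $L=2^{\poly(n)}$, unless PSPACE $=$ EXP. Under that separation, a usable smoothness constant for the soft responses, such as the $L$-cuts of \cite{jiao} require, does not follow from bounded losses and good conditioning. Assuming such a constant still leaves a PSPACE-complete problem.

\section{Conclusion and Future Work}

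We determined the complexity of PLL with well-conditioned, strongly convex levels. The soft problem takes time $2^{\Theta(n)}$ and is EXP-complete for every fixed number of unrolled steps. The exact problem is PSPACE-complete, as are both problems under a smoothness bound.

These are worst-case results, and our soft model restarts every inner loop from a fixed point. It would be interesting to classify warm-started schemes, and to determine how the base of the exponential depends on $Q$.

\appendices

\section{Detailed Proofs for Propositions \ref{prop:double} and \ref{prop:machine}}\label{app:prop}

We repeatedly use Markov's inequality \cite{borwein}: a polynomial $p$ of degree at most $D$ satisfies $\max_I|p'|\le2D^2|I|^{-1}\max_I|p|$ on any interval $I$.

\vspace{1mm}
\noindent\textit{The step function and the cutoff:}

The map $N$ is odd and increasing on $[-1,1]$, and it fixes $\pm1$. Thus $H$ is increasing with values in $[0,1]$, and $\deg H\le3^{5K}\le2^{8K}$. In particular, $\chi$ and $S$ have degree at most $2^{9K}$, and both are bounded by $1$ on the box.

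We have $N(t)\ge t$ on $[0,1]$ and $N(t)\ge\frac{11}8t$ on $[0,\frac12]$. Hence $3K$ iterations send $[2^{-K},1]$ into $[\frac12,1]$. Since $1-N(1-e)\le\frac32e^2$, another $2K$ iterations reduce the distance to $1$ below $(3/4)^{4^K}\le\zeta$. Therefore
\begin{equation}\label{eq:step}
|H(t)-\mathbf 1[t>0]|\le\zeta\quad\text{for }2^{1-K}\le|t|\le2 .
\end{equation}
By Markov's inequality, $H'$ and $H''$ are negligible on the two intervals in Eq.~(\ref{eq:step}), while $|H'|\le2^{16K}$ and $|H''|\le2^{32K}$ on $[-2,2]$. With $H$ evaluated at $2u$,
\begin{align*}
\chi'&=16u^{31}H+u^{32}H',\\
\chi''&=-248u^{30}H-32u^{31}H'-u^{32}H''.
\end{align*}
Treating $|u|\le2^{-K}$ and $2^{-K}\le|u|\le1$ separately gives
\begin{equation}\label{eq:chi}
|\chi'|,\ |\chi''|\le300\quad\text{on }[-1,1].
\end{equation}
Also, $\chi'(0)-\kappa$ is negligible. For $w\ge\frac3{16}$, we have $|\chi(w)|\le\zeta$, and $\chi'(w)$ is negligible.

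\vspace{1mm}
\noindent\textit{Proof of Proposition~\ref{prop:double}:}

Put $E(w)=\chi(w)\big(G(S(w,a))-G(a)\big)$. If $w\le\frac3{16}$, then $|S(w,a)-a|\le2\zeta$. Since $|G'|\le\Delta^2$, this gives $|E(w)|\le2\Delta^2\zeta$. If $w\ge\frac3{16}$, then $|E(w)|\le2\zeta$. So $E$ is negligible on all of $[-1,1]$. Its degree is at most $\Delta^3$, so $E'$ and $E''$ are negligible as well.

By Eq.~(\ref{eq:chi}) and $300\lambda=\theta/2$,
\[
F''=1-\theta-\lambda\chi''G(a)-\lambda E''\in[1-\delta,1],
\]
which is (a). The gradient step is
\begin{equation}\label{eq:map}
w\mapsto\theta w+\tfrac12+\lambda\chi'(w)G(a)+\lambda E'(w).
\end{equation}
It maps $[-1,1]$ into $[\frac12-2\theta,\frac12+2\theta]\subseteq[0.4,0.6]$, and so has a fixed point there. This gives (b) and (c).

Up to a negligible error, the first iterate is $w^1=\frac12+\lambda\kappa G(a)$. At $w^1$ and all later iterates, the last two terms of Eq.~(\ref{eq:map}) are negligible. Hence, up to negligible errors,
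\[
w^Q=c_Q+\theta^{Q-1}\lambda\kappa\,G(a),\qquad S(w^Q,a)=\mu G(a),
\]
where the second equality uses $w^Q\ge0.4$ and Eq.~(\ref{eq:step}). Applying $G$ multiplies the error by at most $\Delta^2$. Since $|S|\le1$, we also have $|G^+|\le1$.

Finally, Eq.~(\ref{eq:map}) has total degree at most $D^3$ in $(w,a)$. So $w^Q$ has degree at most $D^{3Q}$ in $a$, and $\deg G^+\le D^{3Q+2}\le D^{5Q}$. \hfill$\blacksquare$

\vspace{1mm}
\noindent\textit{Proof of Proposition~\ref{prop:machine}:}

Take a one-tape Turing machine for the language that starts on cell $1$ and never visits cell $0$. Choose a power of two $T=2^{\Theta(m)}$ such that it halts within $T-3$ steps, after which its configuration stays fixed. Describe each cell by a symbol from $\Sigma=\{0,\dots,|\Sigma|-1\}$, which includes the state if the head is present, with $0$ denoting a blank. We may assume that cells $0,1,2$ of the final configuration form a fixed word $\omega^*$ exactly when the machine accepts.

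The next symbol of a cell is a fixed function $\varphi$ of that cell and its two neighbors. Let $a_{rT+i}$ be the symbol of cell $i$ at time $r$, for $0\le i<T$. Cells $0$ and $T-1$ are always blank, so
\[
a_{t+T+1}=\varphi(a_t,a_{t+1},a_{t+2})\quad\text{for all }t\ge0 .
\]
Let $B=10|\Sigma|$, $2^k=T^2$, and $z_t=\sum_{j=0}^{T}a_{t+j}B^{-j-1}$. Then $z_t\in[0,\frac1{10}]$, the number $z_0$ has $O(m)$ bits, and
\begin{equation}\label{eq:shift}
z_{t+1}=Bz_t-a_t+\varphi(a_t,a_{t+1},a_{t+2})B^{-T-1}.
\end{equation}
The machine accepts exactly when $z_{2^k}$ begins with the digits $\omega^*$.

For $\omega\in\Sigma^3$, let $p_\omega=\omega_0B^{-1}+\omega_1B^{-2}+\omega_2B^{-3}$, and let $h=B^{-3}/4$. Distinct points $p_\omega$ are at least $4h$ apart. If $z_t$ begins with $\omega$, then $|z_t-p_\omega|\le0.4h$. Define
\begin{align*}
W_\omega(s)&=H\big(s-\mu(p_\omega-h)\big)-H\big(s-\mu(p_\omega+h)\big),\\
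G_0(s)&=\sum_{\omega}W_\omega(s)\big(Bs/\mu-\omega_0+\varphi(\omega)B^{-T-1}\big),
\end{align*}
and $W=W_{\omega^*}$. Each $W_\omega$ takes values in $[0,1]$. Once $2^{1-K}\le\mu h/2$, Eq.~(\ref{eq:step}) shows that $W_\omega(\mu z)\ge1-2\zeta$ if $|z-p_\omega|\le h/2$, and that $W_\omega(\mu z)\le\zeta$ if $|z-p_\omega|\ge3h/2$. Together with Eq.~(\ref{eq:shift}), this proves (i) and (ii).

For any $s=\mu z\in[-1,1]$, at most one $\omega$ has $|z-p_\omega|<3h/2$. Its term in $G_0$ is at most $\frac12$ in absolute value, and the other terms sum to $O(\zeta)$. Thus $|G_0|\le1$.

For (iii), $H$ is a composition of $O(K)$ fixed polynomials with values in $[-1,1]$, and $B^{-T}$ is obtained by $\log_2T$ squarings. Both $G_0$ and $W$ are fixed polynomials in $s$, $B^{-T}$, and a constant number of values of $H$. \hfill$\blacksquare$

\section{Detailed Proofs for Theorem \ref{thm:lower}}\label{app:lower}

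Fix a language as in Proposition~\ref{prop:machine}, and build the instance of Sec.~\ref{sec:instance}. The finitely many short inputs are handled by a table. The quantities $\chi_j$ and $S_j$ are computed in parallel, so $\mathcal C$ has depth $O(K)$. Hence $n=2k+2+O(K)=\Theta(m)$. The losses are cubic with coefficients in $[-2,2]$, and they can be written down in time $\poly(m)$.

The last level satisfies (a)--(c). It responds with $c_Q$ in the soft problem and with $c_\infty$ in the exact problem. In both cases all nodes of $\mathcal C$ lie in $[-1,1]$, so Proposition~\ref{prop:circuit} applies. We may therefore replace the circuit variables in Eq.~(\ref{eq:losses}) by their values. Level $s_{j-1}$ then has curvature $1$ and responds with $S(w_j,s_j)\in[-1,1]$.

In the exact problem $\alpha=0$. Each remaining level minimizes a fixed quadratic with curvature $1$ or $1-\theta$ and minimizer in the box. So the instance is $\delta$-conditioned for $\infty$.

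In the soft problem $\alpha=1$. After the substitution, the losses below $s_j$ involve no variable above $s_j$. The value of $g$ along their responses is thus a function $G_j(s_j)$. The objective of level $w_j$ is Eq.~(\ref{eq:Fw}) with $G=G_{j-1}$ and $a=s_j$, so $G_j=G_{j-1}^+$. By Proposition~\ref{prop:double} and induction, $|G_j|\le1$, $\deg G_j\le2^{9K(5Q)^j}\le\Delta$, and every level $w_j$ satisfies (a)--(c).

Let $e_j=\sup_t|G_j(\mu z_t)-z_{t+2^j}|$. Proposition~\ref{prop:machine}(i) gives $e_0\le\Delta^c\zeta$. Proposition~\ref{prop:double} and $|G_{j-1}'|\le\Delta^2$ give
\[
e_j\le(\Delta^2+1)e_{j-1}+\Delta^c\zeta .
\]
Hence $e_k\le\Delta^{3k+c}\zeta\le h/10$ for large $k$, by Eq.~(\ref{eq:negl}). The leader's objective is $\frac12x_1^2-ox_1$, where $o=W(\mu G_k(\mu z_0))$ is a constant. By Proposition~\ref{prop:machine}(ii), $x_1^*=o$ is at least $0.4$ if the input is in the language, and at most $0.1$ otherwise.

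By padding, some EXP-complete language is decidable in time $2^{O(m)}$. This proves EXP-hardness. By the time hierarchy theorem \cite{hartmanis}, some language is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. Its instances have $n\le Cm$ for a constant $C$. An algorithm with running time $2^{n/(2C)}\poly(\ell)$ would decide it in time $2^{m/2}\poly(m)$, a contradiction. \hfill$\blacksquare$

\section{Detailed Proofs for Theorem \ref{thm:upper}}\label{app:upper}

Write $Y_{i-1}(x_{<i})=Y_i(\Phi_i^{\circ Q}(x_{<i},0))$, where
\[
\Phi_i(x_{\le i})=\big(x_{<i},\,x_i-\nabla_{x_i}F_i(x_{\le i})\big).
\]
This gives $3\deg Y_{i-1}\le(3\deg Y_i)^{Q+1}$, so all $Y_i$ and $F_i$ have degree at most $3^{(Q+1)^n}$. Each $Y_i$ maps the box into the box, and so $|F_i|\le2^{O(\ell)}$ there. Apply Markov's inequality in each coordinate. On the box, the first three derivatives of all $f_i$, $Y_i$, $F_i$ have norm at most some $\Lambda\ge2d$ with $\log\Lambda=O(\ell+(Q+1)^n)$.

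We describe a procedure $\mathcal A_i$ that, given $x$ in the box and $\|\xi\|\le1$, returns $Y_i(x)$ and $DY_i(x)^\top\xi$ within error $2^{-b}$. Longer vectors $\xi$ are handled by scaling, and $\mathcal A_n$ is trivial. Two calls to $\mathcal A_i$ give
\[
\nabla F_i(x)=DY_i(x)^\top\nabla f_i(Y_i(x)).
\]
For $0<\eta<1$, both $x'=(1-\eta)x$ and $x'+\eta\xi$ lie in the box. Four calls therefore give the quotient
\[
\big(\nabla F_i(x'+\eta\xi)-\nabla F_i(x')\big)/\eta=\nabla^2F_i(x)\xi+O(\Lambda^2\eta).
\]

The procedure $\mathcal A_{i-1}$ computes the $Q$ iterates, projecting each approximation onto the box. By (c), projection does not increase the error. It calls $\mathcal A_i$ at the last iterate, and then applies the chain rule backwards, using one Hessian-vector product for each $D\Phi_i^\top$. This takes at most $6Q+1$ calls.

If the calls have error $2^{-b'}$, the total error is at most $\Lambda^{O(Q)}(\eta+2^{-b'}/\eta)$. Choosing $\eta=2^{-b'/2}$ shows that $b'=2b+O(Q\log\Lambda)$ suffices. The whole recursion thus makes $O((6Q+1)^n)$ calls, on numbers with $O(2^n(b+Q\log\Lambda))$ bits. So $\nabla F_1$ is computable in time $2^{O(n)}\poly(\ell,b)$. A projected gradient step on $F_1$ contracts by the factor $\delta$, and $O(b+\log d)$ such steps find $x_1^*$. \hfill$\blacksquare$

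\section{Hardness in Theorems \ref{thm:exact} and \ref{thm:smooth}}\label{app:hard}

\noindent\textit{Arithmetization:}

Take a quantified Boolean formula with $m$ variables in $\{-1,1\}$ and a 3-CNF matrix. Deciding its truth is PSPACE-complete \cite{stockmeyer}. Following \cite{shen}, we use three operations on a polynomial $R$, where $R_\pm$ denotes its restriction to $t=\pm1$:
\begin{enumerate}
\item multiply by the multilinear indicator of a clause;
\item quantify $t$, giving $R_-R_+$ for $\forall$ and $1-(1-R_-)(1-R_+)$ for $\exists$;
\item linearize $t$, giving $\frac{1-t}2R_-+\frac{1+t}2R_+$.
\end{enumerate}
Start from $R_0=1$, multiply by all clauses, and then quantify from the inside out. After each multiplication or quantification, linearize every remaining variable, which preserves the Boolean values. This yields $R_0,\dots,R_J$ with $J$ polynomial in the formula size. Each $R_j$ has degree at most two in each variable and takes values in $[0,1]$ on the box. The constant $R_J$ is the truth value. Put $P_j=R_j/2$.

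\vspace{1mm}
\noindent\textit{Construction:}

We build blocks of scalar levels from the bottom up, inserting circuits with one node per layer. Block $j$ has \emph{free} variables, which will become levels above it. Its top variable $v$ will respond approximately with $P_j$. Block $0$ is the circuit for the constant $\frac12$. For operation 1, place on top of the block a circuit that multiplies $v$ by the clause indicator.

For operations 2 and 3, write $P_j=p_0+p_1t+p_2t^2$. The coefficients are polynomials in the other free variables, bounded by $\frac12$ on the box. Place on top of the block three levels $y,u,t$, in this order from top to bottom, with losses
\[
\tfrac12y^2-u,\qquad \tfrac12u^2-2\nu v,\qquad \tfrac12t^2-\tfrac12t(y+u).
\]
Here $\nu$ is a small power of two, chosen below. We will show that $(v,u/\nu,y/\nu)\approx(p_0,p_1,p_2)$. Above $y$, place a circuit that forms $u/\nu$ and $y/\nu$ by repeated doubling. It then evaluates $P_{j+1}$, which is a fixed polynomial in $p_0,p_1,p_2$ and, for operation 3, a new free variable that replaces $t$. All fixed circuits use $r=\frac12$ in Sec.~\ref{sec:circuit}.

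\vspace{1mm}
\noindent\textit{Invariant:}

Fix any $Q\le\infty$. In block $j$, regard each coordinate of each $Y_i$ as a function of the free variables and the history within the block, which may be empty. We claim that it extends holomorphically to the complex polydisc of radius $2$, where it is within $e_j$ of a \emph{nominal} polynomial. Each nominal polynomial involves at most $m+1$ variables, has degree $O(1)$ in each, and is bounded by $1$ on the box. For the response of a circuit node this bound is $\frac12$, and for the response of $v$ the nominal polynomial is $P_j$.

By interpolation in each variable, nominal polynomials are bounded by some $A=2^{O(m)}$ on the polydisc. We have $e_0=0$. Assume the claim for block $j$, with $e=e_j$ and $\nu A^2$ small, and put $e'=e+\nu A^2$. Operation 1 only adds a fixed circuit, so consider operations 2 and 3.

Level $t$ responds with $(y+u)/2$. Write $v(t)$ for the response of $v$, with the other free variables fixed in the polydisc. For $|t|\le\frac32$, Cauchy's estimate gives $v'(t)=p_1+2p_2t+O(e)$ and $v''(t)=O(A)$. The gradient step of level $u$ is
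\[
u\mapsto\nu v'\big((y+u)/2\big).
\]
For $|y|<2$ and $|u|\le1$, this map and its derivative are $O(\nu A)$. On the real box, level $u$ therefore satisfies (a)--(c). The iterates converge uniformly, so their limit is holomorphic, and for real data it is the exact response. Every iterate after $u^0$, and also the limit, satisfies
\begin{equation}\label{eq:u}
u(y)=\nu\big(p_1+p_2y+O(e')\big),\qquad |y|<2 .
\end{equation}

The gradient step of level $y$ is $y\mapsto u'(y)$. By Eq.~(\ref{eq:u}) and Cauchy's estimate, it equals $\nu(p_2+O(e'))$ for $|y|\le1$, and its derivative is $O(\nu e')$. So level $y$ also satisfies (a)--(c), and its response is holomorphic for the same reason. Once $y$ has responded, $t=O(\nu A)$ and
\[
(v,\;u/\nu,\;y/\nu)=(p_0,p_1,p_2)+O(e').
\]

The nominal value of a new circuit node is obtained by feeding the circuit $(v,u,y)=(p_0,\nu p_1,\nu p_2)$. Its error is at most $A^{O(1)}e'$. The responses of $u$ and $y$ have nominal value $0$. The coordinates of the old block are evaluated at $t=(y+u)/2$, at $t=y/2+O(\nu A)$, or at $t=O(\nu A)$, according to which of $u$ and $y$ have responded. We substitute $(y+u)/2$, $y/2$, or $0$ into their nominal polynomials. This does not increase the degree bound, and the error is $O(e')$.

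The claim follows, with $e_{j+1}\le A^{c}(e_j+\nu)$ for an absolute constant $c$.

\vspace{1mm}
\noindent\textit{Conclusion:}

Choose $\log_2(1/\nu)=O(mJ)$ so that $\nu A^2$ and all $e_j$ are below a sufficiently small multiple of $\delta$. No constant above depends on $Q$, so neither does this choice. The instance has polynomial size. All circuit nodes lie in $[-1,1]$ on the box, so it is $\delta$-conditioned by Proposition~\ref{prop:circuit}.

Markov's inequality bounds the first two partial derivatives of the nominal polynomials by an absolute constant. Cauchy's estimate does the same for the errors. Hence $L=O(1)$. The leader is the top variable of block $J$, and $|x_1^*-R_J/2|\le0.1$. \hfill$\blacksquare$

\section{Membership in Theorems \ref{thm:exact} and \ref{thm:smooth}}\label{app:member}

\noindent\textit{The exact problem:}

We use a result of Renegar \cite{renegar}, in the form of \cite[Theorem~1]{koiran}. Given $s$ integer polynomials in $d$ variables, in dense representation, with degree at most $D$ and coefficients of at most $\tau$ bits, their satisfiable sign conditions can be enumerated in work space $(\log\tau)[d\log(sD)]^{O(1)}$.

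Scale the losses to have integer coefficients. For $i=n,\dots,1$, let $\Gamma_{>i}=(\Gamma_{i+1},\dots,\Gamma_n)$ and $J_i=\partial\Gamma_{>i}/\partial x_{>i}$, and define
\[
\Gamma_i=\det(J_i)\nabla_{x_i}f_i-\Big(\frac{\partial\Gamma_{>i}}{\partial x_i}\Big)^{\!\top}\mathrm{adj}(J_i)^\top\nabla_{x_{>i}}f_i ,
\]
so that $\Gamma_n=\nabla_{x_n}f_n$. We claim that a point of the box satisfies $\Gamma_{>i}(x)=0$ exactly when $x=Y_i(x_{\le i})$, and that $J_i$ is invertible at such points.

This is vacuous for $i=n$. If it holds for $i$, then differentiating $\Gamma_{>i}\circ Y_i=0$ gives
\[
\Gamma_i\circ Y_i=\det(J_i)\,\nabla_{x_i}F_i .
\]
By (a) and (b), the right side vanishes exactly at $x_i=r_i(x_{<i})$. At that point, the Schur complement of $J_i$ in $J_{i-1}$ is
\[
\partial(\Gamma_i\circ Y_i)/\partial x_i=\det(J_i)\nabla_{x_i}^2F_i,
\]
which is invertible. This proves the claim for $i-1$. The solution of the instance is therefore the unique zero of $(\Gamma_1,\dots,\Gamma_n)$ in the box.

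With a division-free determinant algorithm \cite{berkowitz}, the $\Gamma_i$ arise from the losses by $\poly(\ell)$ additions, multiplications, and partial differentiations. All degrees, coefficient lengths, and dense representations along the way have size $2^{\poly(\ell)}$. Each operation can be performed in space logarithmic in that size. By recomputing intermediate bits on demand, we can produce any bit of any $\Gamma_i$ in space $\poly(\ell)$. Renegar's algorithm, applied to the $\Gamma_i$, the box inequalities, and a threshold on the first coordinate, then decides $\PLL_\infty$ in polynomial space.

\vspace{1mm}
\noindent\textit{The smooth soft problem:}

Now $Q<\infty$, and $\ell$ includes the length of $L$. For $\rho\le1$, let $U(\rho)$ be the convex set of complex points whose coordinates all lie within $\rho$ of $[-1,1]$.

Suppose that a polynomial $p$ satisfies $|p|\le L$ on the box and $|p|\le A$ on $U(\rho)$, where $A\ge2$. We first show that
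\begin{equation}\label{eq:two}
|p|\le2L\ \text{ on }U(\rho'),\qquad\rho'=\rho/(2d\log_2A)^2 .
\end{equation}
Every disc of radius $\rho$ centered on $[-1,1]$ has a radius contained in $[-1,1]$. In the disc slit along this radius, the circle has harmonic measure at most $2\sqrt{\rho'/\rho}$ from any point within $\rho'$ of the center \cite{garnett}. Since $\log|p|$ is subharmonic, allowing one more coordinate to be complex multiplies the bound by at most $A^{2\sqrt{\rho'/\rho}}=2^{1/d}$. Doing this for all coordinates gives Eq.~(\ref{eq:two}).

Next we find radii $\rho_i\ge2^{-\poly(\ell)}$ such that the first and second partial derivatives of $Y_i$ are bounded by $2L$ on $U(\rho_i)$. Take $\rho_n=1$. Given $\rho_i$, there is $\Lambda=2^{O(\ell)}$, independent of $i$, that bounds $Y_i$, $F_i$, and the sup-norm Lipschitz constant of $\Phi_i$ on $U(\rho_i)$. Put $\rho=\rho_i/(4\Lambda^Q)$.

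A history in $U(\rho)$ is within $\rho$ of a real history whose iterates stay in the box. Its own iterates thus stay in $U(\rho_i/4)$, and so $|Y_{i-1}|\le\Lambda$ on $U(\rho)$. By Cauchy's estimate, the first and second partial derivatives of $Y_{i-1}$ are at most $A=8\Lambda/\rho^2$ on $U(\rho/2)$. They are at most $L$ on the box, so Eq.~(\ref{eq:two}) provides $\rho_{i-1}$. Each step increases $\log(1/\rho_i)$ by $O(\ell+\log\log(4/\rho_i))$, and so this quantity remains polynomial.

To evaluate $Y_{i-1}$ at a point of $U(\rho_{i-1})$ to $b$ bits, run the $Q$ gradient steps. Compute each partial derivative of $F_i$ by Cauchy's formula on a circle of radius $\rho_i/4$. Since $|F_i|\le\Lambda$ on the concentric disc of twice that radius, the trapezoidal rule with $b+\poly(\ell)$ nodes suffices. Each node needs one evaluation of $Y_i$ in $U(\rho_i)$ to $b+\poly(\ell)$ bits.

The precision thus grows only additively along a recursion of depth $n$. Hence $\nabla F_1$, and with it $x_1^*$, can be approximated in polynomial space. \hfill$\blacksquare$

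\end{document}
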